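# What if one could sample forever? Recurrent errors in quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum extreme learning machines and fidelity kernels are trained by inverting a matrix of measured frequencies whose exact limit is rank deficient. With exact labels and test features, the error after $N$ shots per state is typically of order $N^{-1/2}$. We ask whether the prediction converges when the training set is fixed and shots keep accumulating. For an overcomplete extreme learning machine, we prove that it converges almost surely if and only if the numbers of training states and of outcomes differ by at least two. Otherwise it comes arbitrarily close to every real number, infinitely often. In the convergent case we give an exact integral test for the error, which replaces the law of the iterated logarithm. Fidelity kernels fail in the same way whenever the ridge is below an explicit critical value. Finally, we show that with as many states as outcomes the mean-squared error grows polynomially with $N$, even without label noise. For random mixed training states we determine its exact order at and above this threshold.

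## I. Introduction

Non-variational quantum learning models leave the quantum device untouched and train only a linear readout. Quantum extreme learning machines (QELMs) [1] regress the labels on outcome probabilities, and fidelity kernels [2] regress them on overlaps between states. Both kinds of features are estimated by counting, and the simplest way to improve them is to keep measuring the same training states.

Lo Monaco *et al.* [3] showed that this limit is singular. For $d$-dimensional inputs the exact feature matrix has rank at most $d^2$. Its estimate from $N$ shots typically has full rank, with a pseudoinverse of size $\sqrt N$. They found that this divergence cancels from the prediction when labels and test features are exact. The growth of the error with $N$ that they call quantum overfitting requires noise in both. Their cancellation holds at a fixed realization of the rescaled noise, however, and their law for the multinomial mean-squared error (MSE) requires the training set to grow faster than $\log N$. Neither describes a single experiment that goes on collecting data.

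We ask whether the prediction of such an experiment converges. For a QELM with $m$ outcomes and $n$ training states, the answer is governed by $s=|n-m|$.

| | $s=0$ | $s=1$ | $s\ge2$ |
|---|---|---|---|
| Typical error at a given $N$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Limit points of the error along one record | all of $\mathbb R$ | all of $\mathbb R$ | $0$ only |
| MSE for random mixed states, $n\ge m$ | $N^{(m+d^2)/2-2}$ | $N^{-1}\log N$ | $N^{-1}$ |

The count fluctuations perform a random walk, and the prediction has poles on a set of codimension $s+1$. The second row is thus a form of Pólya's dichotomy between recurrence in at most two dimensions and transience in three or more [4]. The third row is arithmetic, since it depends on how close an integer matrix can come to a pole without lying on it. For kernels the matrix is always square, so the recurrent case is the rule.

Interpolation peaks of finite-shot QELMs are studied in Refs. [5–7]. Ref. [8] avoids inverting the frequency matrix by using knowledge of the training states, and Refs. [9,10] discuss the stabilization of noisy Gram matrices. To our knowledge, convergence along one measurement record has not been considered. In Gaussian models, the surplus of columns over rows is known to decide which inverse moments exist [3,11] and whether a matrix Brownian motion becomes singular [12]. Those models have infinite variance for $s\le1$, whereas the true MSE is finite at every $N$.

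Our hitting estimates follow the scheme of Dvoretzky and Erdős [13]. Our counting arguments are related to work on integer matrices of given determinant or rank [14–16] and on rational flags [17]. The proof for fixed training sets borrows from Ref. [18] the idea of excluding arithmetic structure in the normal to a random hyperplane.

Section II sets up the problem. Sections III and IV give the almost-sure results for QELMs and kernels, Sec. V treats the MSE, and Sec. VI concludes. All proofs are in the Supplemental Materials.

## II. Quantum linear regression with a growing record

Let $\mu_1,\dots,\mu_m$ be an informationally complete POVM on $\mathbb C^d$, with $d\ge2$, and put $r=d^2$. For training states $\rho_1,\dots,\rho_n$, an observable $\mathcal O$ and a test state $\sigma$, define

$$P_{aj}=\operatorname{tr}(\mu_a\rho_j),\qquad y_j=\operatorname{tr}(\mathcal O\rho_j),\qquad (p_\sigma)_a=\operatorname{tr}(\mu_a\sigma).$$

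Each round adds one independent shot for every training state. Let $\hat P_N$ be the frequency matrix of the first $N$ rounds. Pseudoinverse training has the prediction error

$$\Delta_N=y^T\hat P_N^+p_\sigma-\operatorname{tr}(\mathcal O\sigma).\tag{1}$$

*Standing assumptions —* The training states span the Hermitian operators, $\min(m,n)>r$, all entries of $P$ are positive, and $\mathcal O$ is not a multiple of the identity. The states may be pure or mixed. All data except $N$ are fixed, and constants may depend on them.

*Poles of the prediction —* Write $X=\hat P_N-P$, and let $X_{22}$ be its block between the kernel and the cokernel of $P$. In Sec. SM2 we show that, for small $X$ and $\hat P_N$ of full rank,

$$\Delta_N=e^TG^+f+O(|X|),\qquad G=X_{22}+O(|X|^2),\qquad e,f=O(|X|).\tag{2}$$

At leading order this is the Schur-complement expansion of Ref. [3]. Equation (2) remains valid however close $G$ is to losing rank. With the central limit theorem, it shows that $\sqrt N\Delta_N$ is bounded in probability for every $s$.

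## III. Convergence along a measurement record

**Theorem 1.** Under the standing assumptions, the following hold almost surely.

(i) If $s\le1$, every real number is a limit point of $(\Delta_N)$.

(ii) If $s\ge2$, then $\Delta_N\to0$. More precisely, for any given nondecreasing $\varphi:\mathbb N\to[1,\infty)$,

$$\limsup_{N\to\infty}\frac{\sqrt N\,|\Delta_N|}{\varphi(N)}=\begin{cases}0&\text{if }\sum_N N^{-1}\varphi(N)^{-(s-1)}<\infty,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$

The proof is in Sec. SM3, and its mechanism can be read from Eq. (2). The matrix $S_N=N(\hat P_N-P)$ is a random walk, and $e$ and $f$ have size $N^{-1/2}$. Hence $|\Delta_N|$ behaves like the inverse of the smallest singular value of $(S_N)_{22}$. An error of order one occurs when this block comes within a few counts of the rank-deficient matrices, which have codimension $s+1$.

Part (i) has an operational meaning. Suppose that an experimenter waits for any prescribed number of shots, and then stops as soon as the prediction enters a chosen open interval. With probability one the experiment stops, whichever interval was chosen.

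Part (ii) shows that the poles leave a trace for every finite training set. The frequencies converge at the rate $\sqrt{\log\log N/N}$, but the prediction has recurrent errors of size $N^{-1/2}(\log N)^{1/(s-1)+o(1)}$.

## IV. Fidelity kernels have a critical ridge

Now let $\rho_1,\dots,\rho_n$ be pure states spanning the Hermitian operators, with $n>r$, and let $\mathcal O\ne0$. Assume that $K_{ij}=\operatorname{tr}(\rho_i\rho_j)$ lies in $(0,1)$ for $i\neq j$. Each round adds an independent Bernoulli trial of mean $K_{ij}$ for each pair $i<j$. The symmetric matrix $\hat K_N$ contains the resulting frequencies and has unit diagonal. With $(k_\sigma)_j=\operatorname{tr}(\rho_j\sigma)$, kernel ridge regression has the error

$$\Delta_N^{K}=y^T(\hat K_N+\lambda_NI)^+k_\sigma-\operatorname{tr}(\mathcal O\sigma).$$

Define

$$\ell_*=2\max_{u\in\ker K,\ |u|=1}\Big(\sum_{i<j}K_{ij}(1-K_{ij})\,u_i^2u_j^2\Big)^{1/2}>0.\tag{4}$$

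**Theorem 2.** Suppose that $\lambda_N=(\ell+o(1))\sqrt{2\log\log N/N}$ with $\ell\ge0$, and that $\lambda_{N+1}-\lambda_N=O(1/N)$.

(i) If $\ell<\ell_*$, then almost surely every real number is a limit point of $(\Delta^K_N)$.

(ii) If $\ell>\ell_*$, then almost surely $\Delta^K_N=O(\sqrt{\log\log N/N})$.

The proof is in Sec. SM4. Case (i) includes ridgeless regression. It also includes every ridge $\lambda_N=\lambda/\sqrt N$ matched to the typical noise level, however large the constant $\lambda$ and however many training states are used.

## V. Mean-squared error near interpolation

We return to QELMs. At the interpolation threshold, additional shots increase the MSE without bound.

**Theorem 3.** If $n=m$, then for every training set satisfying the standing assumptions there is $c>0$ such that, for large $N$,

$$\mathbb E\,\Delta_N^2\ge c\,N^{(d^2-2)/(2m-2)}.$$

For random training states we obtain the exact order, for all $n\ge m$. Set

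$$\Omega=N^{(m+d^2)/2-1},\qquad \Psi_\alpha(\Omega)=\begin{cases}1,&\alpha<s+1,\\ \log\Omega,&\alpha=s+1,\\ \Omega^{\alpha-s-1},&\alpha>s+1.\end{cases}\tag{5}$$

**Theorem 4.** Let $n\ge m>d^2$, let all effects be nonzero, and let $\mathcal O$ not be a multiple of the identity. Draw the training states independently from a continuous density on the unit-trace Hermitian matrices, with compact support among the positive definite ones. Averaging over states and shots, for $2\le\alpha\le s+2$ and large $N$,

$$\mathbb E|\Delta_N|^\alpha\asymp N^{-\alpha/2}\,\Psi_\alpha(\Omega).\tag{6}$$

The proofs are in Secs. SM5 and SM6. The case $\alpha=2$ is the last row of the table. For a qubit measured with the six-outcome Pauli POVM, the MSE has order $N^3$ with six training states, $N^{-1}\log N$ with seven, and $N^{-1}$ with eight or more.

The number $\Omega$ measures how many count vectors a random state is likely to produce. When $n=m$, the count vectors are the vertices of a lattice simplex whose volume is typically of order $\Omega$. With probability of order $1/\Omega$ its volume is of order one, and the error is then amplified by a factor $\Omega$. These rare records determine the MSE without affecting its median over experiments.

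## VI. Conclusions and perspectives

The rank mismatch identified in Ref. [3] affects predictions even when labels and test features are exact. For random mixed states and $n\ge m$, convergence in probability needs no spare training state, convergence in mean square needs one, and almost-sure convergence needs two.

The almost-sure failure is easy to repair. Replace $\hat P_N^+$ by $H=\hat P_N^T(\hat P_N\hat P_N^T+\lambda I)^{-1}$. Substituting $P=\hat P_N-X$ gives

$$\|PHP-P\|\le\tfrac12\sqrt\lambda+3\|X\|+\|X\|^2/(2\sqrt\lambda).$$

The choice $\lambda=\log\log N/N$ therefore restores the iterated-logarithm rate for every $s$.

We have not determined the exact order of the MSE for fixed or pure training states, nor for $n<m$. The critical case $\ell=\ell_*$ and the dependence of the constants on the dimensions also remain open.

# Supplemental Materials

## SM1. Preliminaries

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm, and put $k=s+1$. Positive constants $c,C$ may change between occurrences. Let $\mathcal F_N$ be the $\sigma$-field of the first $N$ rounds.

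*Local estimates —* For a QELM, $S_N$ lies in a coset of the lattice of integer matrices in $\mathcal X=\{\Xi:\mathbf 1^T\Xi=0\}$. This space has dimension $D=n(m-1)$. For $x$ in the coset,

$$\mathbb P(S_N=x)\le CN^{-D/2}e^{-c|x|^2/N},\tag{SM1}$$

$$\mathbb P(S_N=x)\ge c_RN^{-D/2}\qquad\text{if }|x|\le R\sqrt N\text{ and }N\ge N_R.\tag{SM2}$$

Indeed, suppose that every frequency in a column is at least half its probability. Stirling's formula then gives that column a mass comparable to $N^{-(m-1)/2}e^{-N\,\mathrm{KL}}$, and the relative entropy $\mathrm{KL}$ is comparable to the squared deviation. Otherwise the mass is at most $e^{-cN}$. The constants are uniform when the entries of $P$ are bounded below.

*Quoted results —* Besides standard probability inequalities, we use the following.

**(A)** Strassen's law [19]. Let $S_N$ have i.i.d. centered bounded steps with nonsingular covariance $\Sigma$, and put $|x|_*^2=x^T\Sigma^{-1}x$. Almost surely, the paths $t\mapsto S_{\lfloor tT\rfloor}/\sqrt{2T\log\log T}$ on $[0,1]$ are relatively compact in the uniform norm as $T\to\infty$. Their limit points are the absolutely continuous $\phi$ with $\phi(0)=0$ and $\int|\phi'|_*^2\le1$.

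**(B)** Minkowski reduction [20]. Every lattice has a basis whose product of lengths is at most $C$ times the covolume, with $C$ depending only on the dimension.

**(C)** Flatness [21]. A convex body without points of a given lattice has width at most $\omega$ along some nonzero dual vector, with $\omega$ depending only on the dimension.

**(D)** The Siegel–Rogers formula [22]. Let $1\le\nu<n'$. In a Haar-random unimodular lattice in $\mathbb R^{n'}$, the expected number of linearly independent $\nu$-tuples in a Borel subset of $(\mathbb R^{n'})^\nu$ equals the volume of that subset.

## SM2. Poles of the prediction

Write $y=P^Tw$ and $p_\sigma=Pv$, with $w\in\operatorname{im}P$ and $v\in\operatorname{im}P^T$. The error is

$$\Delta(X)=w^TP(P+X)^+Pv-w^TPv.$$

This is unchanged if we transpose the matrices and exchange $v$ and $w$. In this section and the next we may therefore take $m\le n$.

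Let $U_1,U_2,V_1,V_2$ be isometries onto the image, cokernel, row space and kernel of $P$. Write $X_{ij}=U_i^TXV_j$, $v_1=V_1^Tv$ and $y_1=V_1^Ty$. The next two lemmas hold for any real matrix $P$ of rank $r<m$.

**Lemma 1.** There are smooth maps near $X=0$,

$$G=X_{22}+O(|X|^2),\qquad e=V_2^TX^Tw+O(|X|^2),\qquad f=U_2^TXv+O(|X|^2),$$

such that $P+X$ has full row rank exactly when $G$ does. In that case $\Delta(X)=e^TG^+f+O(|X|)$.

*Proof.* Put $M=P_{11}+X_{11}$, $J=M^{-1}X_{12}$, $b=M^{-1}P_{11}v_1$ and $F=X_{22}-X_{21}J$. The system $(P+X)x=Pv$ is equivalent to

$$x_1=b-Jx_2,\qquad Fx_2=-X_{21}b.$$

Let $Q=(I+J^TJ)^{-1/2}$ and $z=Q^2J^Tb$. Then $|x|^2=|Q^{-1}(x_2-z)|^2$ up to a term independent of $x_2$. Set

$$G=FQ,\qquad f=X_{21}b+Fz,\qquad e=QJ^Ty_1.$$

The rank statement holds because $F$ is the Schur complement of $M$. At full rank, the minimum-norm solution has $x_2=z-QG^+f$. Thus

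$$\Delta=y_1^T(x_1-v_1)=e^TG^+f+y_1^T(b-v_1-Jz),$$

and the last term is $O(|X|)$. ∎

Suppose that $\Xi^*_{22}$ has rank $m-r-1$. Let $u$ be its unit left null vector, and let the $k$ columns of $Z_*$ be an orthonormal basis of its kernel. We call $\Xi^*$ a *simple pole* if

$$h_*=(u^TU_2^T\Xi^*v)\,Z_*^TV_2^T\Xi^{*T}w\ne0.$$

**Lemma 2.** Near $(\tau,\Xi)=(0,\Xi^*)$ there are smooth $\mathbb R^k$-valued maps $g,h$ with the following properties. At that point, $g=0$, $h=h_*$, and the derivative of $g$ in $\Xi$ is $\Theta\mapsto Z_*^T\Theta_{22}^Tu$. For $\tau>0$, the matrix $P+\tau\Xi$ has full rank exactly when $g\ne0$, and then

$$\Delta(\tau\Xi)=\tau\,\frac{h\cdot g}{|g|^2}+O(\tau).\tag{SM3}$$

If $n=m$, then also $\|(P+\tau\Xi)^{-1}\|\le C/(\tau|g|)$.

*Proof.* Evaluate $G,e,f$ at $\tau\Xi$ and divide them by $\tau$. The resulting maps, which we denote by the same letters, are smooth at $\tau=0$.

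Take $u$ as the last coordinate vector. Let $\gamma^T$ be the last row of $G$ and $G'$ the remaining rows, and split $f=(f',f'')$ accordingly. At the base point $\gamma=0$ and $G'$ has full row rank. Hence $\ker G'$ has a smooth orthonormal frame $Z$ extending $Z_*$.

Put $g=Z^T\gamma$. Then $G$ has full rank exactly when $g\ne0$, and in that case

$$G^+f=G'^+f'+(f''-\gamma^TG'^+f')\,Zg/|g|^2.$$

This gives (SM3) with $h=(f''-\gamma^TG'^+f')Z^Te$. The identity holds for every $f$, so $\|G^+\|\le C/|g|$. The block inverse formula gives the last claim. ∎

*Simple poles exist for QELMs —* Return for a moment to the original orientation. The map $x\mapsto\sum_ax_a\mu_a$ annihilates the columns of $U_2$ and sends $\mathbf 1,w$ to the independent operators $I,\mathcal O$. So $\mathbf 1$, $w$ and the columns of $U_2$ are independent. So are $v$ and the columns of $V_2$. It follows that

$$\Xi\longmapsto(\Xi_{22},\ U_2^T\Xi v,\ V_2^T\Xi^Tw)$$

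is onto when restricted to $\mathcal X$, and this property survives transposition. Hence $\mathcal X$ contains a simple pole, at which the derivative of $g$ maps $\mathcal X$ onto $\mathbb R^k$.

## SM3. Recurrence and transience

### SM3.1. Visits to a pole

Fix a simple pole in $\mathcal X$. Choose affine coordinates $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{D-k}$ centered at it, in which the derivative of $g$ is the projection onto $\xi$. For small $\eta$ and $\tau$, on $\mathcal U=\{|\xi|,|\zeta|\le\eta\}$ we have

$$\|\partial_\xi g-I\|\le\tfrac14,\qquad\|\partial_\zeta g\|\le\tfrac14,\qquad|h-h_*|\le\tfrac16|h_*|.\tag{SM4}$$

Fix $\Lambda\ge1$ and put $\tau_N=\Lambda/\sqrt N$, $\delta_N=1/(\Lambda\sqrt N)$ and $\Xi_N=\delta_NS_N$. Then $\hat P_N=P+\tau_N\Xi_N$. Define the event

$$\mathcal E_N=\{\Xi_N\in\mathcal U,\ |g(\tau_N,\Xi_N)-z|\le\varepsilon\}.$$

**Lemma 3.** There is $C_0$, independent of $\Lambda$, such that the following hold for large $N$ when $C_0\delta_N\le\varepsilon\le\eta/8$ and $|z|\le\eta/8$.

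(a) If $N'\le N/2$ and $|S_{N'}|\le R\sqrt N$, then $\mathbb P(\mathcal E_N\mid\mathcal F_{N'})\ge c_R\,\varepsilon^k$.

(b) If $N'<N$, then $\mathbb P(\mathcal E_N\mid\mathcal F_{N'})\le C\,[\varepsilon^2N/(N-N')]^{k/2}$.

*Proof.* Let $\mathcal T\subset\mathcal U$ be the set defining $\mathcal E_N$.

For $|\zeta|\le\eta/2$, the contraction principle and (SM4) give a solution $\xi(\zeta)$ of $g=z$ with $|\xi(\zeta)|\le\eta/2$. The set where $|\zeta|\le\eta/2$ and $|\xi-\xi(\zeta)|\le\varepsilon/2$ has volume $c\varepsilon^k$. If $C_0$ is large, every cell of the rescaled lattice that meets this set lies in $\mathcal T$. So $\mathcal T$ contains at least $c\varepsilon^k\delta_N^{-D}$ lattice points. Applying (SM2) to $S_N-S_{N'}$ gives (a).

For (b), add to $\Xi_N$ an independent uniform point of a lattice cell. By (SM1), the conditional density of the sum is at most $C$ times a Gaussian density of width $C\delta_N\sqrt{N-N'}$. By (SM4), the $C\delta_N$-neighborhood of $\mathcal T$ meets each slice of constant $\zeta$ in a set of diameter at most $C\varepsilon$. Integrating first over $\xi$ gives (b). ∎

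Take $\Lambda=1$ and $z=2\varepsilon h_*/|h_*|$. On $\mathcal E_N$ we then have $|g|\le3\varepsilon$ and $h\cdot g\ge\varepsilon|h_*|/2$. For small $\varepsilon$, (SM3) gives

$$\sqrt N\,\Delta_N\ge c/\varepsilon\quad\text{on }\mathcal E_N.\tag{SM5}$$

With Lemma 3(a) at $N'=0$, this yields

$$\mathbb P(\sqrt N|\Delta_N|\ge x)\ge cx^{-k}\qquad(C\le x\le c\sqrt N).\tag{SM6}$$

### SM3.2. Proof of Theorem 1

*Choice of events for (i) —* Fix a target $x\ne0$ and a tolerance, and put $z_0=h_*/x$. Choose $\eta$ and $\beta$ so small that $h\cdot z'/|z'|^2$ is within the tolerance of $x$ whenever $|z'-z_0|\le\beta$, $\Xi\in\mathcal U$ and $\tau$ is small. Take

$$z=\tau_Nz_0,\qquad\varepsilon=\beta\tau_N,\qquad\Lambda^2\ge C_0/\beta.$$

By (SM3), on $\mathcal E_N$ the error is within twice the tolerance of $x$ for large $N$.

*Choice of events for the divergent case of (ii) —* Use (SM5) with $\varepsilon=\beta/\varphi(2^{j+1})$ for $2^j\le N<2^{j+1}$, where $\beta$ is small. Then $\sqrt N\Delta_N\ge c\varphi(N)/\beta$ on $\mathcal E_N$. By condensation, $\sum_j\varphi(2^{j+1})^{-(k-2)}$ diverges. Discard the blocks with $\varphi(2^{j+1})>2^{j/4}$. The sum still diverges, and Lemma 3 applies to all remaining blocks with $j$ large.

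*The events recur —* Let $\mathcal N_j$ count the $N\in[2^j,2^{j+1})$ for which $\mathcal E_N$ occurs. Let $t_j$ be the largest value of $\varepsilon\sqrt N$ on this block. Condition on $\mathcal F_{2^{j-1}}$ and work on $\mathcal A_j=\{|S_{2^{j-1}}|\le R2^{j/2}\}$. Lemma 3 gives, for the conditional moments,

$$\mathbb E\mathcal N_j\ge c_R\,2^{j(1-k/2)}t_j^k,\qquad \mathbb E\mathcal N_j^2\le C\,\mathbb E\mathcal N_j\Big(1+\sum_{l=1}^{2^j}\min\{1,(t_j^2/l)^{k/2}\}\Big).$$

By Cauchy–Schwarz, the conditional probability of $\mathcal N_j>0$ is at least $c_R\pi_j$, where

$$\pi_j=1\ \ (k=1),\qquad\pi_j=1/j\ \ (k=2),\qquad\pi_j=\varphi(2^{j+1})^{-(k-2)}\ \ (k\ge3).$$

Restrict $j$ to a parity class on which $\sum\pi_j=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal E_N$ occur almost surely on the event $\sum_j\pi_j\mathbf 1_{\mathcal A_j}=\infty$.

Chebyshev's inequality gives $\mathbb P(\mathcal A_j^c)\le C/R^2$. For the event $\mathcal A=\{\sum_j\pi_j\mathbf 1_{\mathcal A_j}\le M\}$ we therefore have

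$$M\ge\sum_j\pi_j\,\mathbb P(\mathcal A\cap\mathcal A_j)\ge\sum_j\pi_j\,(\mathbb P(\mathcal A)-C/R^2).$$

This forces $\mathbb P(\mathcal A)\le C/R^2$. Letting $M$ and then $R$ tend to infinity shows that $\mathcal E_N$ occurs infinitely often, almost surely. Countably many targets and tolerances give (i). Letting $\beta\to0$ along a sequence gives the divergent case of (ii).

*A hitting estimate —* Let $k\ge3$, and let $\varsigma_N$ be the smallest singular value of $(S_N)_{22}$. For $t\ge1$ and $R\ge0$,

$$\mathbb P(\varsigma_N\le t,\ |S_N|\ge R\sqrt N)\le Ce^{-cR^2}(t/\sqrt N)^k.\tag{SM7}$$

To see this, extract $e^{-cR^2}$ from half of the exponent in (SM1) and compare the remaining sum with a Gaussian integral. Since $\Xi\mapsto\Xi_{22}$ is onto, we may take the block to have independent Gaussian entries of variance $CN$. If its smallest singular value is at most $Ct$, some row is within $C't$ of the span of the others. That distance is the length of a $k$-dimensional Gaussian vector, which proves (SM7).

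We deduce that, for $R\ge1$,

$$\mathbb P\big(\exists N\in[T,2T):\ \varsigma_N\le t,\ |S_N|\ge(R-1)\sqrt T\big)\le Ce^{-cR^2}(t/\sqrt T)^{k-2}.\tag{SM8}$$

For $t>\sqrt T$ this follows from the maximal Hoeffding inequality. For $t\le\sqrt T$, stop at the first such $N$. By Doob's inequality, with conditional probability at least $1/2$ the walk moves by at most $Ct$ during the next $\lfloor t^2\rfloor$ steps. There are then at least $t^2$ times in $[T,3T]$ at which $\varsigma_N\le C't$ and $|S_N|\ge(R-C')\sqrt T$. By (SM7), the expected number of such times is at most $CTe^{-cR^2}(t/\sqrt T)^k$. Dividing by $t^2/2$ proves (SM8).

*The convergent case of (ii) —* Replacing $\varphi$ by $\min(\varphi,N^{1/4})$ preserves convergence of the series. Almost surely $X=S_N/N\to0$, so Lemma 1 eventually applies. Since $\|G\|\le C|X|$, it gives

$$|\Delta_N|\,\sigma_{\min}(G)\le C|X|^2,$$

which is also true when $G$ is rank deficient. Moreover $\varsigma_N\le N\sigma_{\min}(G)+CN|X|^2$.

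Fix $\beta>0$. If $N\in[T,2T)$, $(R-1)\sqrt T\le|S_N|<R\sqrt T$ and $\sqrt N|\Delta_N|>\beta\varphi(N)$, these inequalities imply $\varsigma_N\le C_\beta R^2\sqrt T/\varphi(T)$. Summing (SM8) over integers $R\geq1$ bounds the probability of such a time by $C_\beta\varphi(T)^{-(s-1)}$. This is summable over dyadic $T$, and Borel–Cantelli proves (3). The choice $\varphi=N^{1/4}$ gives $\Delta_N\to0$. ∎

## SM4. Critical ridge for fidelity kernels

We prove Theorem 2. Apply Sec. SM2 with $P=K$, $U_i=V_i$ and $X_N=\hat K_N-K+\lambda_NI$. Here $k=1$, $\sigma=\sum_jv_j\rho_j$ and $\mathcal O=\sum_jw_j\rho_j$. The noise space $\mathcal X$ now consists of the symmetric matrices with zero diagonal. Let $\mathcal X_0=\{\Xi\in\mathcal X:\Xi_{22}=0\}$.

**Lemma 4.** The map $\Xi\mapsto\Xi_{22}$ sends $\mathcal X$ onto the symmetric matrices. For every nonzero $u\in\ker K$, neither $u^T\Xi v$ nor $u^T\Xi w$ vanishes identically on $\mathcal X_0$.

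*Proof.* A symmetric matrix $A$ with $AK=0$ that is orthogonal to $\mathcal X$ is diagonal. It is then zero, because $K_{jj}=1$. This proves surjectivity.

If $u^T\Xi v$ vanishes on $\mathcal X_0$, then $uv^T+vu^T=\operatorname{diag}(b)+A$ with $AK=0$. Apply this to the vector $(\operatorname{tr}\rho_jH)_j\in\operatorname{im}K$, for an arbitrary Hermitian $H$. We obtain $b_j\rho_j=u_j\sigma$ for all $j$. Since $u$ has at least two nonzero entries, two training states coincide, contradicting $K_{ij}<1$. The same argument applies to $w$ and $\mathcal O\ne0$. ∎

Put $\tau_N=\sqrt{2\log\log N/N}$ and $\Xi_N=(\hat K_N-K)/\tau_N$. By (A), $\Xi_N$ is almost surely bounded, and its limit points form the ellipsoid

$$\mathcal B=\{\Xi\in\mathcal X:|\Xi|_*\le1\},\qquad|\Xi|_*^2=\sum_{i<j}\frac{\Xi_{ij}^2}{K_{ij}(1-K_{ij})}.$$

By Cauchy–Schwarz, the minimum over $\mathcal B$ of the smallest eigenvalue of $\Xi_{22}$ is $-\ell_*$.

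*Above the critical ridge —* If $\ell>\ell_*$, the smallest singular value of $G(X_N)/\tau_N=(\Xi_N)_{22}+\ell I+o(1)$ is eventually bounded below. Lemma 1 gives $\Delta_N^K=O(\tau_N)$.

*Below the critical ridge —* Scale a minimizer by $\ell/\ell_*$. This gives an interior point of $\mathcal B$ at which $\Xi_{22}+\ell I$ is singular. By Lemma 4, a small perturbation makes its kernel one-dimensional. A further small perturbation within $\mathcal X_0$ gives an interior point $\Xi^*$ for which $\Xi^*+\ell I$ is a simple pole.

Choose $\Theta\in\mathcal X$ with $\Theta_{22}=I$. Let $\Xi(t)$, for $1-\beta\le t\le1$, move linearly from $\Xi^*-\eta\Theta$ to $\Xi^*+\eta\Theta$. For small $\eta$, the function $g(0,\Xi(t)+\ell I)$ has opposite signs at the endpoints, and $h$ stays away from zero.

Put $\phi(t)=\sqrt t\,\Xi(t)$ on this interval and extend it linearly to $\phi(0)=0$. As $\eta\to0$,

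$$\int_0^1|\phi'|_*^2\longrightarrow|\Xi^*|_*^2\Big(1+\tfrac14\log\tfrac1{1-\beta}\Big),$$

which is less than one for small $\beta$. By (A), almost surely there is a sequence $T\to\infty$ along which $\Xi_{\lfloor tT\rfloor}\to\Xi(t)$ uniformly on $[1-\beta,1]$.

Let $g_N,h_N$ be the values of $g,h$ at $(\tau_N,X_N/\tau_N)$ on these time intervals. Since $X_{N+1}-X_N=O(1/N)$, their increments are $O(1/(N\tau_N))=o(\tau_N)$. For any $x\ne0$, the sequence $g_N-\tau_Nh_N/x$ therefore changes sign on each late interval, in steps of size $o(\tau_N)$. At the crossing $g_N=\tau_N(h_N/x+o(1))$, and (SM3) gives $\Delta^K_N=x+o(1)$. The set of limit points is closed, so it also contains zero. ∎

## SM5. Fixed training sets at the interpolation threshold

We prove Theorem 3 by placing the last count vector very near the hyperplane through the others. Let $a_1,\dots,a_m$ be the columns of $N\hat P_N$. They lie in a coset of $\Gamma=\mathbb Z^m\cap\mathbf 1^\perp$. Use the scaling of Sec. SM3.1, and put

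$$L=\sqrt N,\qquad t=(\Lambda/L)^{(m+r-3)/(m-1)}.$$

Until $\Lambda$ is fixed, constants do not depend on it, and $N$ is large in terms of $\Lambda$.

*A thin cylinder of large errors —* Fix a simple pole, and relabel the states so that the last entry of $V_2Z_*$ is nonzero. The first $m-1$ columns of $P$ then span its image. Since $U_2u$ is not proportional to $\mathbf 1$, the derivative of $g$ with respect to the last column is nonzero.

Call $(a_1,\dots,a_{m-1})$ *admissible* if the corresponding columns of $\Xi_N$ are within a small fixed distance of those of $\Xi^*$. For each admissible tuple, the implicit function theorem gives a ball of last columns of radius $c\Lambda L$ on which Lemma 2 applies. On this ball $g$ vanishes at the center but not identically. Hence $a_1,\dots,a_{m-1}$ are independent, and their affine hull passes through the center.

Inside this ball take a cylinder $\mathcal C$ with base of radius $c\Lambda L/2$ parallel to the affine hull, at heights between $t$ and $2t$ above it. If $a_m\in\mathcal C$, then $\hat P_N$ is invertible and $\|\hat P_N^{-1}\|\ge N/(2t)$. Lemma 2 gives

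$$|\Delta_N|\ge c\tau_N^2N/t-C\tau_N\ge c/t.\tag{SM9}$$

Call the tuple *good* if $\mathcal C$ has width greater than $2\omega$ along every nonzero vector of the dual lattice $\Gamma^*$. Let $\mathcal C_0$ be $\mathcal C$ centered at the origin. For a good tuple, (C) shows that the lattice translates of $\mathcal C_0/2$ cover the space, so $\mathcal C_0/2$ contains a fundamental domain. Covering the concentric half-size copy of $\mathcal C$ by translates of this domain shows that $\mathcal C$ contains at least $c\operatorname{vol}\mathcal C$ lattice points.

*Most tuples are good —* If a tuple is not good, there is a nonzero $z\in\Gamma^*$ with $|z|\le C/t$ whose component along the affine hull is at most $C/(\Lambda L)$. Since $|a_j-a_1|\le2L^2$,

$$|z\cdot(a_j-a_1)|\le CL/\Lambda\qquad(2\le j\le m-1).\tag{SM10}$$

Fix $z$ with $|z|\in[\theta,2\theta)$, and fix $a_1$. Each $a_j$ ranges over a ball of radius $c\Lambda L$, and (SM10) confines it to a slab of width $CL/(\Lambda\theta)$. The fraction of admissible tuples satisfying (SM10) is thus at most

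$$C\,[\Lambda^{-2}\theta^{-1}(1+\Lambda\theta/L)]^{m-2}.$$

Let $p_j$ be the columns of $P$. Admissibility and (SM10) also give $|z\cdot(p_j-p_1)|\le C\Lambda\theta/L$. These differences span a space of dimension $r-1$, so at most $C\theta^{m-r}(1+\Lambda\theta/L)^{r-1}$ vectors $z$ are possible.

Sum over dyadic $\theta$ between $c$ and $C/t$, using $r>2$. The fraction of tuples that are not good is at most

$$C\Lambda^{-2(m-2)}\sum_\theta\theta^{2-r}(1+\Lambda\theta/L)^{m+r-3}\le C\Lambda^{-2(m-2)}\big[1+t^{-(m-1)}(\Lambda/L)^{m+r-3}\big].$$

The bracket equals two. Fix $\Lambda$ so that the bound is below $1/2$.

By (SM2), a good tuple occurs with probability at least $c$. Given one, $a_m\in\mathcal C$ with probability at least $ct/L$. With (SM9),

$$\mathbb E\Delta_N^2\ge\frac{c}{tL}\ge cL^{(r-2)/(m-1)}.\qquad∎$$

## SM6. Random training sets

### SM6.1. Counting nearly singular integer matrices

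Let $q\le n'$, $k=n'-q+1$ and $2\le L_1\le\dots\le L_q$, and put $\Omega_*=\prod_iL_i$. Consider integer $q\times n'$ matrices $B$ whose $i$th row has length at most $L_i$. Put $Y=\operatorname{diag}(1/L_i)B$. Let $\operatorname{vol}Y$ be the product of the nonzero singular values of $Y$, with $\operatorname{vol}0=1$.

**Lemma 5.** For $2\le\alpha\le k+1$,

$$\sum_{\operatorname{rank}B=q}(\operatorname{vol}Y)^{-\alpha}\le C\Omega_*^{n'}\Psi_\alpha(\Omega_*),\qquad\sum_{\operatorname{rank}B<q}(\operatorname{vol}Y)^{-\alpha}\le C\Omega_*^{n'}L_1^{-k}.$$

When $\alpha=k+1$, the second bound has an extra factor $\log\Omega_*$. The constant depends only on $n'$ and $\alpha$.

*Proof.* The zero matrix satisfies the second bound, so let $B$ have rank $\nu\ge1$. Call a row a *pivot* if it is not in the span of the earlier rows, and let $i_1<\dots<i_\nu$ be the pivot positions.

Let $W_j$ be the lattice of all integer vectors in the span of the first $j$ pivots. Let $H_j\ge1$ be its covolume, with $H_0=1$. The $j$th pivot is $\pm\kappa_j$ times a generator of $W_j/W_{j-1}$, for an integer $\kappa_j\ge1$. Hadamard's inequality and the Cauchy–Binet formula give

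$$\kappa_1\cdots\kappa_jH_j\le\Omega_j:=L_{i_1}\cdots L_{i_j},\qquad\operatorname{vol}Y\ge\kappa_1\cdots\kappa_\nu H_\nu/\Omega_\nu.\tag{SM11}$$

We first claim that the number of flags $(W_j)$ with $H_j\in[\theta_j,2\theta_j)$ is at most

$$C(\theta_1\cdots\theta_{\nu-1})^2\,\theta_\nu^{\,n'-\nu+1}.\tag{SM12}$$

Suppose that $\nu<n'$. A matrix $A$ in a fixed compact neighborhood of the identity in $\mathrm{SL}_{n'}(\mathbb R)$ sends these flags to flags of $A\mathbb Z^{n'}$ with comparable covolumes. Each image has an adapted basis with Gram–Schmidt coefficients in $[-\frac12,\frac12]$ and Gram–Schmidt lengths comparable to $\theta_j/\theta_{j-1}$, where $\theta_0=1$. The real tuples with these properties have volume at most

$$C\prod_{j\le\nu}\theta_{j-1}(\theta_j/\theta_{j-1})^{n'-j+1},$$

which equals (SM12). Distinct flags give distinct tuples, so averaging over $A$ and using (D) proves the claim. If $\nu=n'$, then $H_\nu=1$ and the claim reduces to the case $\nu-1$.

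Now fix the pivot positions, the flag and the $\kappa_j$. Let $j(i)$ be the number of pivots before row $i$. That row lies in at most two cosets of $W_{j(i)}$. This lattice contains $j(i)$ independent vectors of length at most $L_i$, so the row has at most $CL_i^{j(i)}/H_{j(i)}$ possible values.

Multiply these bounds by (SM12), using $H_{j(i)}\ge1$ for the rows that are not pivots. Then sum over dyadic $\theta_j\le\Omega_j$ for $j<\nu$, noting that

$$\prod_{j\le\nu}L_{i_j}^{j-1}\prod_{j<\nu}\Omega_j=\Omega_\nu^{\nu-1}.$$

The number of matrices with given pivot positions, given $\kappa_j$ and $H_\nu\in[\theta,2\theta)$ is therefore at most

$$C\,\Omega_*^{n'}\,(\theta/\Omega_\nu)^{n'-\nu+1}\prod_{i\text{ not a pivot}}L_i^{\,j(i)-n'}.\tag{SM13}$$

Weight this count by $(\operatorname{vol}Y)^{-\alpha}$ and use (SM11). The sums over the $\kappa_j$ converge. There remains the sum of $(\theta/\Omega_\nu)^{n'-\nu+1-\alpha}$ over dyadic $1\le\theta\le\Omega_\nu$. For $\nu=q$ it is at most $C\Psi_\alpha(\Omega_*)$. For $\nu<q$ its exponent is at least $k+1-\alpha\ge0$, and the product in (SM13) is at most $L_1^{-k}$. ∎

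### SM6.2. Proof of Theorem 4

*Rescaling the counts —* Put $q=m-1$ and $n'=n-1$, and let $a_1,\dots,a_n$ be the count vectors. Differences of probability vectors span a subspace of $\mathbf 1^\perp$ of dimension $r-1$. Let $\Phi$ act as $N^{-1}$ on this subspace and as $N^{-1/2}$ on its orthogonal complement in $\mathbf 1^\perp$.

The lattice $\Phi\Gamma$ has covolume comparable to $1/\Omega$. By (B), it has a basis $\beta_1,\dots,\beta_q$ with lengths $1/L_i$ such that the unit vectors $L_i\beta_i$ form a uniformly well-conditioned basis. Since $\Phi\Gamma$ is generated by vectors of length $O(N^{-1/2})$, we may order the basis so that

$$c\sqrt N\le L_1\le\dots\le L_q,\qquad\prod_iL_i\asymp\Omega.$$

Define the integer matrix $B$ by $\Phi(a_{j+1}-a_1)=\sum_iB_{ij}\beta_i$, and define $Y$ as above. With $R=1+|S_N|/\sqrt N$, we have $|\Phi(a_j-Np_\sigma)|\le CR$ and $\|Y\|\le CR$.

*Upper bound —* Put $x=\hat P_N^+p_\sigma$. The vector $w$ is the canonical readout of $\mathcal O$ and does not depend on the training states. Since $y=P^Tw$,

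$$\Delta_N=w^T(\hat P_N\hat P_N^+-I)p_\sigma-N^{-1}w^TS_Nx.$$

If $B$ has rank $q$, the first term vanishes. We can then write $Np_\sigma-a_1$ as a combination of the $a_j-a_1$ with coefficients of norm at most $CR\|Y^+\|$. By minimality of $|x|$,

$$|\Delta_N|\le CN^{-1/2}R^2(1+\|Y^+\|).$$

If $B$ has lower rank, the vector $N\hat P_N\hat P_N^+p_\sigma$ is a bounded multiple of $a_1$ plus a vector of length at most $CN$ in the span of the $a_j-a_1$. Hence $|x|\le C(1+\sqrt N\|Y^+\|)$ and

$$|\Delta_N|\le CR(1+\|Y^+\|).$$

In both cases $1+\|Y^+\|\le CR^q/\operatorname{vol}Y$.

Integrate (SM1) over the training states. Each state contributes a factor $CN^{-(r-1)/2}$. Thus any given count matrix occurs together with $R\in[\varrho,2\varrho)$ with probability at most $Ce^{-c\varrho^2}\Omega^{-n}$. There are at most $C\varrho^q\Omega$ choices of $a_1$, so the corresponding bound for a given $B$ is $Ce^{-c\varrho^2}\Omega^{-n'}$.

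Apply Lemma 5 with $C\varrho L_i$ in place of $L_i$. This costs a power of $\varrho$, which is absorbed in the sum over dyadic $\varrho\ge1$. Full-rank records contribute at most $CN^{-\alpha/2}\Psi_\alpha(\Omega)$. The others contribute at most $CN^{-k/2}$, times $\log N$ if $\alpha=k+1$. Since $\Omega\ge N$, this is also $O(N^{-\alpha/2}\Psi_\alpha(\Omega))$.

*Lower bound for $\alpha\le k$ —* Almost every training set satisfies the standing assumptions. For each such set, integrating (SM6) shows that the conditional moment divided by $N^{-\alpha/2}\Psi_\alpha(\Omega)$ has a positive lower limit. Fatou's lemma gives the same conclusion after averaging.

*Lower bound for $\alpha>k$ —* Choose a state $\rho_0$ where the density is positive, and let $p_0$ be its probability vector. Let $\mathcal K$ be the set of count vectors $a$ with $|\Phi(a-Np_0)|\le\eta$, for small $\eta$.

For each $a\in\mathcal K$ there is a ball of states of radius $N^{-1/2}$, near $\rho_0$, whose mean counts are within $C\sqrt N$ of $a$. By (SM1) and (SM2), $a$ has probability comparable to $1/\Omega$. Its posterior density is at least $cN^{(r-1)/2}$ on this ball. Since $\mathcal O$ is not scalar,

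$$\operatorname{Var}(y_j\mid a_j=a)\ge c/N\qquad(a\in\mathcal K).\tag{SM14}$$

We next construct many nearly singular $q\times q$ matrices $B$. Fix a small $\varepsilon$ and put $\Omega'=L_1\cdots L_{q-1}$. There are at least $c\Omega'^q$ choices of the first $q-1$ rows with lengths at most $\varepsilon L_i$ and spanned volume at least $c\Omega'$. For example, take row $i$ near $\varepsilon L_i/2$ times the $i$th coordinate vector.

Apply (SM11) and (SM13) to these $(q-1)\times q$ matrices. At most $C\Omega'^q(\kappa_1\cdots\kappa_{q-1})^{-2}$ of them have given values of the $\kappa_j$. This is summable, so at least half have $\kappa_1\cdots\kappa_{q-1}\le C$.

For each of these, choose the last row with $\kappa_q=1$ and length at most $3q\varepsilon L_q$. The rows with $\kappa_q=1$ include a coset of the lattice generated by the earlier rows, in a hyperplane at distance $1/H_{q-1}\le1$ from the origin. There are thus at least $cL_q^{q-1}/\Omega'$ choices. Altogether we obtain at least $c\Omega^{q-1}$ matrices with

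$$1\le|\det B|\le C,\qquad\|Y\|\le C\varepsilon,\qquad\|Y^{-1}\|\ge c\,\Omega.$$

The last bound holds because the first $q-1$ rows of $Y$ span a volume of at least $c$, while $|\det Y|\le C/\Omega$.

Choose $a_1$ with $|\Phi(a_1-Np_0)|\le\eta/2$. Let $B$ determine $a_2,\dots,a_m$, and put $a_j=a_1$ for $j>m$. For small $\varepsilon$, all these vectors lie in $\mathcal K$. Expressing $\Phi(Np_\sigma-a_1)$ in the basis $L_i\beta_i$, we have

$$(x_2,\dots,x_m)^T=Y^{-1}\Phi(Np_\sigma-a_1).$$

Hence $|x|\ge c\,\Omega$ unless $\Phi(Np_\sigma-a_1)$ lies in a slab of small constant width. The lattice has mesh $O(N^{-1/2})$, so this slab excludes at most half of the choices of $a_1$, whose number is comparable to $\Omega$.

We have found at least $c\Omega^q$ count matrices with $|x|\ge c\,\Omega$. Their total probability is at least $c\Omega^{q-n}=c\Omega^{-k}$. Given the counts, the labels are independent and the prediction is $\sum_jx_jy_j$. By (SM14), its conditional variance is at least $c\Omega^2/N$. Since $\alpha\ge2$,

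$$\mathbb E|\Delta_N|^\alpha\ge c\,\Omega^{-k}(\Omega^2/N)^{\alpha/2}=cN^{-\alpha/2}\Omega^{\alpha-k}.\qquad∎$$
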